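# Learning Deconfounding Scores in High Dimensions: A Sharp Root-$n$ Threshold and the Price of Weak Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjusting for a prognostic score can improve overlap by an exponential factor, but the score must first be learned. We determine how much of this gain survives when the dimension is proportional to the sample size. We use the Gaussian single-index model of Clivio et al. (2026), with both link functions unknown. The prognostic and propensity directions can then be recovered only up to correlations $a$ and $b$, which we compute. Let $\rho$ be the correlation between the two directions. If $\rho<\min(a,b)$, the treatment effect is root-$n$ estimable without any smoothness of the links. If $\rho>\min(a,b)$, every estimator is polynomially slower in the worst case. We also bound the local minimax variance around a linear outcome model, with upper and lower bounds that match under weak overlap. This variance is set by the overlap divergence of an intermediate deconfounding score, the one whose correlation with the prognostic score is $a$.

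## 1 INTRODUCTION

Observational studies adjust for many covariates to make unconfoundedness credible, and each added covariate can weaken overlap (D'Amour et al., 2021). Clivio et al. (2026) propose adjusting for a *deconfounding score*, a representation that leaves the estimand unchanged. With Gaussian covariates and single-index models, they exhibit a hyperbola of such scores joining the propensity score to the prognostic score. They prove that overlap is best at the prognostic end.

That comparison treats the scores as known, and they leave open the effect of estimating them. The difficulty is that high dimension, which makes overlap weak, also prevents consistent estimation of either score. It is then unclear whether any estimator benefits from the overlap of the prognostic score, or even converges at the root-$n$ rate.

We answer both questions when the dimension is proportional to the sample size. Our contributions are:

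- We identify the part of the hyperbola that can be learned. It can be nonempty when neither endpoint is learnable.
- We construct an estimator of the treatment effect that converges at a polynomial rate with **both links unknown and possibly discontinuous**, and with no sparsity.
- We find the **sharp threshold for root-$n$ estimation**. Our estimator attains this rate on one side, and no estimator attains it on the other.
- We show that under weak overlap **the efficiency bound is determined by an interior point of the hyperbola**, located by the ratios of dimension to sample size.

### 1.1 Related Work

**Adjusting for Representations.** The benefit of adjusting only for outcome-relevant information is studied by Hansen (2008), Luo et al. (2017), and Christgau and Hansen (2024). These works do not give minimax bounds for representations that cannot be learned consistently. Robins and Ritov (1997) showed that the propensity score becomes essential when the outcome model cannot be learned at all. Theorem 4.2 interpolates between these two situations.

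**Treatment Effects in Proportional Dimension.** Jiang et al. (2025) and Celentano and Wainwright (2023) treat linear outcome models. The closest result is that of Chen et al. (2024), who obtain root-$n$ moment estimators for two generalized linear models with *known* links. The linear term of our estimator is of their type. With known links, finitely many moments determine the target. With two unknown links infinitely many are needed, and this creates the threshold.

**Single-Index Models and Tools.** Sawaya et al. (2024) view link estimation along an inconsistent index as deconvolution and obtain a logarithmic rate. We share that viewpoint. We also borrow four ideas:

- the optimality of ridge regression over spheres (Dicker, 2016);
- the insensitivity of regularized least squares to the link (Thrampoulidis et al., 2015);
- Hermite series truncated at logarithmic degree (Cai and Low, 2011);
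- the comparison of independent posterior draws (e.g., Barbier et al., 2019).

## 2 PRELIMINARIES

We observe $n$ i.i.d. controls $(X_i,Y_i)\sim P^0$ and, independently, $n_1$ i.i.d. treated units from $P^1$, with $X\in\mathbb R^d$. Under unconfoundedness, the average treatment effect on the treated is $\mathbb E_{P^1}[Y]-\theta$, where
$$\theta=\mathbb E_{P^1}\big[\mathbb E_{P^0}[Y\mid X]\big].$$
The first term is estimated by a sample mean, and in lower bounds the treated outcomes can be set to zero. We therefore study $\theta$. Throughout,
$$d/n\to\kappa_0\in(0,\infty),\qquad d/n_1\to\kappa_1\in[0,\infty).$$

**Assumption 2.1** (Single-index model). For unit vectors $\alpha,\beta$ and $Z=\alpha'X$,
$$P^0_X=\mathcal N(0,I_d),\qquad Y\perp_{P^0}X\mid Z,\qquad \frac{dP^1_X}{dP^0_X}(x)=h(\beta'x).$$
The directions, the function $h$ and the law of $Y$ given $Z$ are unknown and may vary with $n$. For each $p<\infty$, the $L^p(P^0)$ norms of $Y$ and $h(\beta'X)$ are bounded in $n$. Moreover $\mathrm{Var}_{P^0}(Y)\to1$ and
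$$\mathbb E_{P^0}[YZ]\to R\in(0,1),\qquad \mathbb E_{P^1}[\beta'X]\to s>0,\qquad \alpha'\beta\to\rho\in(0,1).$$

This is the model in Assumption 4.2 of Clivio et al. (2026), with moment bounds and with $Z$ prognostic in the sense of Hansen (2008). The unit variance and the signs are conventions. The parameter $R^2$ is the linearly explained share of outcome variance, and $s$ is the distance between the group means. Write $\sigma^2=1-R^2$. Our lower bounds are built around the following special case.

**Assumption 2.2** (Reference links). Assumption 2.1 holds with $\alpha'\beta=\rho$ and $Y=RZ+\sigma\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $X$. If $\kappa_1>0$, then $h(z)=e^{sz-s^2/2}$, so the propensity score is logistic. If $\kappa_1=0$, then $h$ is any fixed link.

Let $\pi$ be the following prior on the directions. If $\kappa_1>0$, the pair $(\alpha,\beta)$ is uniform subject to $\alpha'\beta=\rho$. If $\kappa_1=0$, then $\beta$ is fixed and $\alpha$ is uniform subject to the same constraint.

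Let $H_k$ be the orthonormal Hermite polynomials. Standard Gaussians $N_1,N_2$ with correlation $r$ satisfy $\mathbb E[H_k(N_1)\mid N_2]=r^kH_k(N_2)$. Let $m_k$ and $h_k$ be the Hermite coefficients of $m(z)=\mathbb E_{P^0}[Y\mid Z=z]$ and of $h$. The target, and the *overlap divergence* of the score $\gamma'X$ for a unit vector $\gamma$, are then
$$\theta=\sum_{k\ge0}m_kh_k(\alpha'\beta)^k,\qquad \mathcal O(\gamma'X):=\mathbb E_{P^0}\Big[\Big(\frac{dP^1_{\gamma'X}}{dP^0_{\gamma'X}}\Big)^2\Big]=\sum_{k\ge0}h_k^2(\beta'\gamma)^{2k}.\tag{1}$$
The hyperbola of deconfounding scores of Clivio et al. (2026, Theorem 4.4) is
$$\mathcal D_{\alpha,\beta}=\{\gamma:\|\gamma\|=1,\ (\alpha'\gamma)(\beta'\gamma)=\alpha'\beta\}.$$
Along the branch from $\beta$ to $\alpha$, the coordinate $\alpha'\gamma$ increases from $\alpha'\beta$ to $1$.

## 3 LEARNED SCORES AND A CORRECTED ESTIMATOR

### 3.1 Learnable Deconfounding Scores

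Set
$$w=\frac{s^2}{s^2+\kappa_1},\qquad v=1-\rho^2w,\qquad \ell=\frac{\rho(1-w)}{v},\qquad\lambda=\frac{\sigma^2}{R^2v}.$$
Define $a\in(\rho\sqrt w,1)$ as the unique solution of
$$\frac{1-a^2}{v}+\frac{R^2(1-a^2)}{\kappa_0(1-R^2a^2)}=1.\tag{2}$$
Define $b>0$, $q$ and $Q$ by
$$b^2=w+\ell^2(a^2-\rho^2w),\qquad q=\rho-\ell(1-a^2),\qquad Q=\begin{pmatrix}a^2&q\\q&b^2\end{pmatrix}.$$

Let $\mathbf X$ be the control design, $\mathbf y$ the standardized control outcomes, and $\bar X_1$ the treated covariate mean. We estimate the directions by $\tilde\alpha=\rho\check\beta+\check\alpha$ and $\tilde\beta=\check\beta+\ell\check\alpha$, where
$$\check\beta=\frac ws\bar X_1,\qquad \check\alpha=(\mathbf X'\mathbf X+\lambda dI)^{-1}\mathbf X'\big(\mathbf y/R-\rho\mathbf X\check\beta\big).\tag{3}$$
All constants in these estimates are evaluated at $d/n_1$ and at
$$\hat s^2=\|\bar X_1\|^2-\frac d{n_1},\qquad \hat R^2=\Big\|\frac{\mathbf X'\mathbf y}{n}\Big\|^2-\frac dn,\qquad \hat\rho=\frac{\bar X_1'\mathbf X'\mathbf y}{n\hat R\hat s}.$$
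Estimators may be defined arbitrarily when these values are out of range. Let $\hat\alpha,\hat\beta$ be $\tilde\alpha,\tilde\beta$ scaled to unit length. Proofs are given in Appendix A.

**Lemma 3.1.** *Under Assumption 2.1, $(\hat R,\hat s,\hat\rho)\to(R,s,\rho)$ in probability. The matrices $(\tilde\alpha,\tilde\beta)'(\tilde\alpha,\tilde\beta)$ and $(\tilde\alpha,\tilde\beta)'(\alpha,\beta)$ both converge in probability to $Q$. In particular, $\alpha'\hat\alpha\to a$ and $\beta'\hat\beta\to b$.*

**Proposition 3.2.** *Let $\mathcal E=\{Q^{1/2}x:\|x\|\le1\}$.*

1. *For each point of $\mathcal E$, some data-dependent unit vector $\hat\gamma$ has $(\alpha'\hat\gamma,\beta'\hat\gamma)$ converging to that point in probability under Assumption 2.1.*
2. *Under Assumption 2.2 and the prior $\pi$, the distance from $(\alpha'\hat\gamma,\beta'\hat\gamma)$ to $\mathcal E$ vanishes in probability for every data-dependent unit vector $\hat\gamma$.*

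*The ellipse $\mathcal E$ meets the hyperbola $x_1x_2=\rho$ if and only if $ab+q\ge2\rho$.*

For small positive $\kappa_0,\kappa_1$ this inequality holds while $a,b<1$. A deconfounding score can then be learned although neither classical score can.

If $\kappa_1=0$, then $q=\rho$, so $\hat\alpha$ itself converges to the point $(a,\rho/a)$ of the hyperbola. By (1), this point has the best overlap among the learnable ones.

### 3.2 The Estimator

Our estimator does not require $\mathcal E$ to meet the hyperbola. Put $A=\alpha'\hat\alpha$ and $B=\beta'\hat\beta$. On fresh data we can estimate
$$\mu_k=\mathbb E_{P^0}[YH_k(\hat\alpha'X)]=m_kA^k,\qquad \eta_k=\mathbb E_{P^1}[H_k(\hat\beta'X)]=h_kB^k.$$
By (1),
$$\theta=\sum_{k\ge0}\mu_k\eta_kt^k,\qquad t=\frac{\alpha'\beta}{AB}=\frac{\mathbb E_{P^0}[YX]'\,\mathbb E_{P^1}[X]}{\mu_1\eta_1}.$$
Thus one root-$n$ estimable scalar corrects the errors of both directions at every order.

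Let $\hat\theta_1=n^{-1}\sum_i(Y_i-\bar Y)X_i'\bar X_1$. Split each group into $J\ge2$ folds of nearly equal size. For each fold, compute $\hat\alpha,\hat\beta$ from the other folds and put $\omega=\hat\alpha'X$. Writing $\hat{\mathbb E}_0,\hat{\mathbb E}_1$ for averages over the fold's controls and treated units, set
$$\hat\mu_0=\hat{\mathbb E}_0[Y],\qquad\hat\mu_1=\hat{\mathbb E}_0[\omega Y],\qquad \hat\mu_k=\hat{\mathbb E}_0[H_k(\omega)(Y-\hat\mu_0-\hat\mu_1\omega)]\quad(k\ge2),$$
together with $\hat\eta_k=\hat{\mathbb E}_1[H_k(\hat\beta'X)]$ and $\hat t=\hat\theta_1/(\hat\mu_1\hat\eta_1)$.

Let $a_J,b_J$ be the values of $a,b$ when both $\kappa$'s are multiplied by $J/(J-1)$. Let $\hat c_J$ be the plug-in estimate of $c_J=\min(a_J,b_J)$. The estimator is
$$\hat\theta^{(J)}=\bar Y+\hat\theta_1+\frac1J\sum_{\text{folds}}\ \sum_{k=2}^K\hat\mu_k\hat\eta_k\hat t^{\,k},\qquad K=\Big\lceil\frac{\log n}{2\log(1/\hat c_J)}\Big\rceil.\tag{4}$$

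## 4 OPTIMAL RATES AND VARIANCE

### 4.1 Unknown Links: A Sharp Threshold

**Theorem 4.1.** *Fix $(R,s,\rho,\kappa_0,\kappa_1)$.*

1. *Suppose $\rho<\min(a,b)$. For all sufficiently large fixed $J$, $\hat\theta^{(J)}-\theta=O_P(n^{-1/2})$ along every sequence satisfying Assumption 2.1.*
2. *Suppose $\rho>\min(a,b)$. There is $\delta>0$ such that, for every estimator $\hat\theta$, some sequence satisfying Assumption 2.1 has*
$$\liminf_n\ \mathbb P\big(|\hat\theta-\theta|\ge n^{-1/2+\delta}\big)\ge1/3.$$
3. *Suppose $\rho\ge\min(a,b)$ and $u<\log\rho/(2\log\min(a,b))$. For all sufficiently large fixed $J$, $\hat\theta^{(J)}-\theta=O_P(n^{-u})$ along every sequence satisfying Assumption 2.1.*

Root-$n$ estimation is therefore possible when each direction is better aligned with its own estimate than with the other direction. For example, take $R^2=1/2$, $s=1$, $\rho=3/4$ and $n_1=n$. The transition occurs at $d/n\approx0.83$.

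### 4.2 Weak Overlap: An Interior Score Sets the Efficiency Bound

Start from Assumption 2.2. A *local alternative* multiplies the control law of $(Z,Y)$ by $1+\psi/\sqrt n$ and multiplies $h$ by $1+\chi/\sqrt{n_1}$. Here $\psi$ and $\chi$ are fixed and bounded, with $\mathbb E_{P^0}[\psi\mid Z]=0$ and $\mathbb E_{P^1}[\chi(\beta'X)]=0$. Define the local risk and the efficiency bound by
$$\mathcal R(\hat\theta)=\sup_{\psi,\chi,\,u<\infty}\ \limsup_n\ \sup_{\alpha'\beta=\rho}\mathbb E\big[\min\{u,\,n(\hat\theta-\theta)^2\}\big],\qquad V_{\mathrm{eff}}=\inf_{\hat\theta}\mathcal R(\hat\theta).$$

**Theorem 4.2.** *Suppose that Assumption 2.2 holds and $\rho<\min(a,b)$. Let $\gamma_*\in\mathcal D_{\alpha,\beta}$ satisfy $\alpha'\gamma_*=a$, and put*
$$V=\mathrm{Var}_{P^0}(Y\mid\gamma_*'X)\Big\{\mathcal O(\gamma_*'X)-1-\frac{s^2\rho^2}{a^2}\Big\},\qquad V_{\mathrm{lin}}=1+s^2(1+R^2\rho^2)+\kappa_1\Big(1+\frac{R^2}{\kappa_0}\Big).$$
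*Then*
$$V\ \le\ V_{\mathrm{eff}}\ \le\ \limsup_{J\to\infty}\mathcal R(\hat\theta^{(J)})\ \le\ V+V_{\mathrm{lin}}.$$

The leading part of $V$ is the overlap term in the classical bound of Hahn (1998) for adjustment on $\gamma_*'X$. For the logistic link, let $s\to\infty$ with the other parameters fixed. The hypothesis $\rho<\min(a,b)$ eventually holds, and
$$V_{\mathrm{eff}}\sim(1-R^2a^2)\,\mathcal O(\gamma_*'X)=(1-R^2a^2)\exp(s^2\rho^2/a^2).$$
The exponent lies strictly between $s^2\rho^2$, for the prognostic score, and $s^2$, for the propensity score.

When $\kappa_1=0$ the theorem covers every link $h$. In that case, $\gamma_*$ traverses the whole branch from $\alpha$ to $\beta$ as $\kappa_0$ grows from $0$ to $\infty$.

For example, take $R^2=0.8$, $s=4$, $\rho=0.75$ and $d=n=n_1$. Then $a^2\approx0.76$, $V\approx5.5\times10^4$ and $V_{\mathrm{lin}}=26$, so the bounds agree to within $0.05\%$. The same formula at the prognostic endpoint gives only $1.6\times10^3$.

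## 5 CONCLUSION

The overlap of the prognostic score is out of reach when that score must be learned in proportional dimension. Around the reference links, the attainable overlap is that of a specific intermediate deconfounding score. Root-$n$ estimation over unknown links fails once either direction is learned with correlation below $\rho$.

Our results assume Gaussian controls with known covariance and single-index structure. The threshold is a worst case over links, and particular links may be easier. We do not settle root-$n$ estimability at the boundary, the exact exponent beyond it, or the efficiency bound around nonlinear outcome models.

## A PROOFS

Write $\nu^2=1-R^2a^2$ and $\Sigma=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}$. The constants $c,C$ do not depend on $n$ and may change between lines. A convergence is *fast* if each fixed deviation has probability at most $e^{-cn}$ for large $n$. We use Gaussian hypercontractivity: $\|f\|_p\le(p-1)^{k/2}\|f\|_2$ for polynomials of degree $k$ and $p\ge2$.

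### A.1 Proof of Lemma 3.1

**The Limits Do Not Depend on the Links.** Write $\mathbf X=\mathbf z\alpha'+\mathbf X_\perp$ with $\mathbf z=\mathbf X\alpha$. Write $\bar X_1=\bar z_1\beta+e_1$, where $e_1\sim\mathcal N(0,(I-\beta\beta')/n_1)$. The four objects $(\mathbf z,\mathbf y)$, $\mathbf X_\perp$, $\bar z_1$ and $e_1$ are independent. Given $(\mathbf z,\mathbf y)$,
$$\mathbf X'\mathbf y/n\sim\mathcal N\big((\mathbf z'\mathbf y/n)\alpha,\ (I-\alpha\alpha')/n\big).$$
Consistency of $(\hat R,\hat s,\hat\rho)$ follows.

Multiply $(\mathbf X,\mathbf y)$ on the left by an orthogonal matrix depending on $(\mathbf z,\mathbf y)$. This changes neither (3) nor the conditional law of $\mathbf X_\perp$. We may thus take $(\mathbf z,\mathbf y)/\sqrt n$ to be the square root of its $2\times2$ Gram matrix, followed by rows of zeros. That Gram matrix and $\bar z_1$ have limits depending only on $(R,s)$.

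The vectors in (3) are Lipschitz in $(\mathbf X/\sqrt d,\mathbf y/\sqrt d,\bar X_1)$ on sets bounded in operator norm, and in the scalars near their limits, uniformly in $d$. Replacing the Gram matrix, $\bar z_1$, $\alpha'\beta$ and the estimated scalars by their limits therefore changes $\tilde\alpha,\tilde\beta$ by $o_P(1)$. So it suffices to compute the limits in one convenient model.

**A Gaussian-Prior Model $G$.** Let the rows of $(\alpha,\beta)$ be i.i.d. $\mathcal N(0,\Sigma/d)$. Let $Y=R\alpha'X+\sigma\xi$ for controls, and let $X\sim\mathcal N(s\beta,I)$ for treated units. The Gram matrix of $(\alpha,\beta)$ converges fast to $\Sigma$, so the preceding reduction applies.

Evaluate $w,v,\ell,\lambda$ at $d/n_1$. Given the treated sample, $\alpha-\rho\check\beta\sim\mathcal N(0,vI/d)$. The vector $\beta-\check\beta$ equals $\ell(\alpha-\rho\check\beta)$ plus independent $\mathcal N(0,(1-w-\ell^2v)I/d)$ noise.

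The posterior means $(\bar\alpha,\bar\beta)$ are therefore $(\tilde\alpha,\tilde\beta)$ computed with the true constants and unstandardized outcomes. The posterior covariance has blocks
$$\Omega_{\alpha\alpha}=\frac{\sigma^2}{R^2}(\mathbf X'\mathbf X+\lambda dI)^{-1},\qquad\Omega_{\alpha\beta}=\ell\,\Omega_{\alpha\alpha},\qquad\Omega_{\beta\beta}=\ell^2\Omega_{\alpha\alpha}+\frac{1-w-\ell^2v}{d}I,$$
and its norm is at most $2/d$.

By the Marchenko–Pastur law, $g_n=\mathrm{tr}(\mathbf X'\mathbf X+\lambda dI)^{-1}$ tends to the positive root $g$ of
$$\lambda g+\frac{g}{\kappa_0(1+g)}=1.$$
Changing one row changes $g_n$ by $O(1/n)$, so the convergence is fast by McDiarmid's inequality. Comparison with (2) gives $g=R^2(1-a^2)/\sigma^2$. Hence the following convergences are fast:
$$\mathrm{tr}\,\Omega_{\alpha\alpha}\to1-a^2,\qquad\mathrm{tr}\,\Omega_{\beta\beta}\to1-b^2,\qquad\frac{\mathrm{tr}(\mathbf X\Omega_{\alpha\alpha}\mathbf X')}{n}=\frac{\sigma^2d}{R^2n}(1-\lambda g_n)\to\frac{\sigma^2(1-a^2)}{\nu^2}.\tag{5}$$

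Apply Gaussian concentration given the data. The Gram matrix of the errors $(\alpha-\bar\alpha,\beta-\bar\beta)$ converges fast to $\Sigma-Q$. Their inner products with any data-dependent unit vector converge fast to zero. Thus $(\bar\alpha,\bar\beta)'(\bar\alpha,\bar\beta)$ and $(\bar\alpha,\bar\beta)'(\alpha,\beta)$ converge fast to $Q$. ∎

### A.2 Posterior Concentration and Proof of Proposition 3.2

Let $\mathbf X_1$ be the treated design. Call a pair of links *$\epsilon$-close* if the control law of $(Z,Y)$ and the treated law of $\beta'X$ have densities at most $1+\epsilon$ relative to those of Assumption 2.2. The links may depend on $n$.

**Lemma A.1.** *Let $\Pi$ be the joint law of $(\alpha,\beta)\sim\pi$ and the data. Let $(\alpha^l,\beta^l)$ be conditionally independent posterior draws. For each $\delta>0$ there are $\epsilon,c>0$ such that, for $\epsilon$-close links and large $n$, each of the following fails with probability at most $e^{-cn}$:*

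1. *$(\alpha'\hat\gamma,\beta'\hat\gamma)$ is within $\delta$ of $\mathcal E$, for any given data-dependent unit vector $\hat\gamma$.*
2. *$\|\mathbf X(\alpha^1-\alpha^2)\|^2/(2n\sigma^2)$ is within $\delta$ of $(1-a^2)/\nu^2$.*
3. *If $\kappa_1>0$, $\|\mathbf X_1(\beta^1-\beta^2)\|^2/(2n_1)$ is within $\delta$ of $1-b^2$.*

*Proof.* First let $\kappa_1>0$, so that $n_1\asymp n$.

**The Claims Hold Under $G$.** Item 1 follows from the last paragraph of A.1. Item 2 follows from (5) and concentration of Gaussian quadratic forms, since $\|\mathbf X\|,\|\mathbf X_1\|\le C\sqrt n$ outside an exponentially small event.

The quadratic form in Item 3 likewise concentrates around $\mathrm{tr}(\mathbf X_1\Omega_{\beta\beta}\mathbf X_1')/n_1$. Write $\mathbf X_1=s\mathbf 1\beta'+\Xi$, where $\Xi$ is standard Gaussian and independent of $\Omega_{\beta\beta}$. The rank-one part is negligible because $\|\Omega_{\beta\beta}\|\le2/d$. So this trace converges fast to $1-b^2$.

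Under $G$, take the polar decomposition $(\alpha,\beta)=U\Lambda^{1/2}$. The frame $U$ is uniform and independent of $\Lambda$, and $\Lambda\to\Sigma$ fast. The three claims therefore also hold under $G$ with each pair $U\Lambda^{1/2}$ replaced by $U\Sigma^{1/2}$. Under $\Pi$, the directions are exactly $U\Sigma^{1/2}$.

**Change of Measure.** Regard $\Pi$ and $G$ as laws of $(U,\text{data})$, and let $G_\Lambda$ be $G$ conditioned on $\Lambda$. Put $x=\|\Lambda^{1/2}-\Sigma^{1/2}\|$. For small $x$, a Gaussian calculation gives
$$\int\frac{(dG_\Sigma)^2}{dG_\Lambda}\le(1-2R^2x^2/\sigma^2)^{-n/2}e^{n_1s^2x^2}.$$
This is at most $e^{\epsilon n}$ on a neighborhood of $\Sigma$, which has probability at least $1/2$ for large $n$. By convexity, $\int(dG_\Sigma)^2/dG\le2e^{\epsilon n}$. Since $d\Pi/dG_\Sigma\le(1+\epsilon)^{n+n_1}$, the ratio $F=d\Pi/dG$ satisfies $\|F\|_{L^2(G)}\le e^{C\epsilon n}$. Item 1 now follows from Cauchy–Schwarz when $\epsilon$ is small.

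Let $E$ be an event involving two draws, and let $\langle\cdot\rangle$ denote posterior expectation under $G$. The posterior probability $p_E$ of $E$ under $\Pi$ satisfies $p_E\le\langle F^2\rangle\langle1_E\rangle^{1/2}/\langle F\rangle^2$. Using $p_E\le\sqrt{p_E}$,
$$\Pi(E)=\mathbb E_G[\langle F\rangle p_E]\le\mathbb E_G\big[\langle F^2\rangle^{1/2}\langle1_E\rangle^{1/4}\big]\le\|F\|_{L^2(G)}\,G(E)^{1/4}.$$
This proves Items 2 and 3.

**The Case $\kappa_1=0$.** Here $\alpha=\rho\beta+\sqrt v\,U$, with $U$ uniform on the unit sphere of $\beta^\perp$. The treated sample is independent of $U$, so we condition on it. Let $G$ replace $U$ by a $\mathcal N(0,I_{d-1}/d)$ vector in $\beta^\perp$. Its posterior is the ridge posterior of A.1, in dimension $d-1$ and with $w=1$. Both steps above apply with a scalar $\Lambda$ and without the treated factors. ∎

**Proof of Proposition 3.2.** We have
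$$Q=w(\rho,1)'(\rho,1)+(a^2-\rho^2w)(1,\ell)'(1,\ell),$$
which is positive definite because $\rho\ell<1$. For Item 1, normalize $(\tilde\alpha,\tilde\beta)Q^{-1/2}x+(1-\|x\|^2)^{1/2}e$, where $e$ is an independent uniform unit vector, and apply Lemma 3.1. Item 2 is Lemma A.1(1). Finally, $\mathcal E$ is convex and contains the origin, and the maximum of $x_1x_2$ over it is $(q+ab)/2$. ∎

### A.3 Proof of Theorem 4.1, Items 1 and 3

**The Linear Term.** Let $\hat m_1$ be the sample covariance of $Z$ and $Y$. As in A.1,
$$\bar Y+\hat\theta_1=(\bar Y+\hat m_1\bar z_1\,\alpha'\beta)+\hat m_1\alpha'e_1+\bar z_1\beta'e_0+e_0'e_1.\tag{6}$$
Here, given the pairs $(Z_i,Y_i)$ and the treated sample, $e_0\sim\mathcal N(0,\widehat{\mathrm{Var}}(Y)(I-\alpha\alpha')/n)$. Each of the last three terms is $O_P(n^{-1/2})$. Hence $\bar Y$ and $\hat\theta_1$ estimate the terms $k=0,1$ of (1) at the root-$n$ rate.

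**The Coefficients.** Fix a fold and condition on its training data. Lemma 3.1 gives $A\to a_J$ and $B\to b_J$. For $f\in\{1,\omega,Y,\sqrt h\}$ and conjugate exponents $p,p'$, Hölder's inequality and hypercontractivity give
$$\mathbb E_{P^0}[f^2H_k^2]\le\|f\|_{2p}^2(2p'-1)^k.$$
We may take $p'$ arbitrarily close to $1$. Summing second moments over $k$ then shows that, for every $\epsilon>0$,
$$\sup_k\ (1+\epsilon)^{-k}\sqrt n\,\big(|\hat\mu_k-\mu_k|+|\hat\eta_k-\eta_k|\big)=O_P(1).$$
This uses that $H_k(\omega)$ and $\omega H_k(\omega)$ have mean zero for $k\ge2$. In particular $\hat t/t=1+O_P(n^{-1/2})$. Since $K=O_P(\log n)$, with probability tending to one we have $|(\hat t/t)^k-1|\le2k|\hat t/t-1|$ for all $k\le K$.

**Summation.** Expand the product $\hat\mu_k\hat\eta_k\hat t^k$, using $|\mu_k|\le CA^k$, $|\eta_k|\le CB^k$ and $t=\alpha'\beta/(AB)$. For any fixed $0<c_-<c_J$, uniformly over $2\le k\le K$,
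$$|\hat\mu_k\hat\eta_k\hat t^k-m_kh_k(\alpha'\beta)^k|\le O_P(1)\Big\{n^{-1/2}(\rho/c_-)^k+n^{-1}(\rho/c_-^2)^k\Big\}.\tag{7}$$
Put $u_J=\log\rho/(2\log c_J)$. Then $c_J^{-K}=n^{1/2+o_P(1)}$, and the omitted tail of (1) is at most $C(\alpha'\beta)^K=n^{-u_J+o_P(1)}$.

Given $\epsilon>0$, take $c_-$ close enough to $c_J$ that both terms in braces are $O_P(n^{-u_J+\epsilon})$ at $k=K$. A geometric sum is at most $K$ times its larger end term. So the total error is $O_P(n^{-\min(u_J,1/2)+2\epsilon})$.

If $\rho<c_J$, also take $c_->\rho$. The first series in (7) then converges. Since $u_J>1/2$, the second series and the tail contribute $o_P(n^{-1/2})$. Both items follow because $c_J\to\min(a,b)$ as $J\to\infty$. ∎

### A.4 Rotations and Least Favorable Perturbations

The lower bounds involve sums over observations evaluated at several posterior draws. These sums are dependent. Rotational invariance lets us replace their rows by i.i.d. Gaussian rows.

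Write $f_{\le2}$ for the projection of $f$ on polynomials of degree at most two under the standard Gaussian law. Say that an event holds *overwhelmingly* if it fails with probability at most $Ce^{-cn^{0.1}}$.

**Lemma A.2.** *Let $M=(M^1,\dots,M^p)$, with $p$ fixed, where each block has $n$ rows, at most two columns, and i.i.d. $\mathcal N(0,1)$ entries. Suppose the sample mean and the sample covariance $\Gamma$ of the rows are $\mathcal F$-measurable. Suppose also that, given $\mathcal F$, the law of $M$ is invariant under $M\mapsto OM$ for every orthogonal $O$ with $O\mathbf 1=\mathbf 1$.*

*Then $M$ can be coupled with a matrix $\tilde M$ whose rows are, given $\mathcal F$, i.i.d. centered Gaussian with covariance blocks $\tilde\Gamma_{ll'}=\Gamma_{ll}^{-1/2}\Gamma_{ll'}\Gamma_{l'l'}^{-1/2}$. The coupling satisfies:*

1. *Suppose $f$ and its first two derivatives are bounded by $n^{0.01}$, and $\|f_{\le2}\|_2\le1/n$. Then, overwhelmingly,*
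$$\sum_i\|M_i-\tilde M_i\|^2\le Cn^{0.1},\qquad\Big|\sum_i\{f(M_i^l)-f(\tilde M_i^l)\}\Big|\le Cn^{0.11}.$$
2. *For fixed $f\in L^2$ with $f_{\le2}=0$, the last sum is $o_P(\sqrt n)$.*

*Proof.* Let $g_i$ be i.i.d. standard Gaussian vectors independent of $\mathcal F$, with sample mean $\bar g$ and sample covariance $S$. Matrices with a given row mean and covariance form one orbit of the group, and an orbit carries a unique invariant probability. We may therefore take
$$M_i=\bar M+\Gamma^{1/2}S^{-1/2}(g_i-\bar g).$$
Let $P_l$ be $\Gamma_{ll}^{-1/2}$ times the $l$th block of rows of $\Gamma^{1/2}$. Its rows are orthonormal. Set $\tilde M_i^l=P_lg_i$.

Overwhelmingly, $\bar M$, $\bar g$, $S-I$ and each $\Gamma_{ll}-I$ have norm at most $n^{-0.45}$. On that event,
$$M_i^l-\tilde M_i^l=e+Eg_i,\qquad\|e\|+\|E\|\le Cn^{-0.45},$$
which gives the first bound. Taylor's formula gives
$$\sum_i\{f(M_i^l)-f(\tilde M_i^l)\}=\sum_i\nabla f(P_lg_i)'(e+Eg_i)+O(n^{0.11}).$$

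Given $\mathcal F$, the matrices $\nabla f(P_lg_i)(1,g_i')$ are i.i.d. with sub-Gaussian norm at most $Cn^{0.01}$. By Gaussian integration by parts, their mean depends only on $f_{\le2}$ and is $O(1/n)$. Their sum is therefore overwhelmingly $O(n^{0.56})$. This proves Item 1.

For Item 2, a dense subspace remains dense after intersection with a closed subspace of finite codimension. So we can approximate $f$ in $L^2$ by $f^*\in C_c^\infty$ with $f^*_{\le2}=0$. For both $M^l$ and $\tilde M^l$, the variable $n^{-1/2}\sum_i(f-f^*)$ has $L^2$ norm $\|f-f^*\|_2$. Apply Item 1 to $f^*$. ∎

**Application to Posterior Draws.** Suppose the outcome link is the reference one, and put $Z^\perp=(Z-RY)/\sigma$. Let $M^l$ have rows $(Y_i,Z_i^\perp)$, computed from the draw $\alpha^l$. Each draw has the same joint law with the data as the truth, so $M^l$ has i.i.d. standard entries.

Rotating the control sample leaves its likelihood, and hence the posterior, unchanged. Lemma A.2 thus applies, with $\mathcal F$ generated by the sample mean and covariance. Overwhelmingly,
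$$\tilde\Gamma_{12}=\mathrm{diag}(1,r_n)+O(n^{-0.45}),\qquad r_n:=(\tilde\Gamma_{12})_{22}=1-\frac{\|\mathbf X(\alpha^1-\alpha^2)\|^2}{2n\sigma^2}+O(n^{-0.45}).\tag{8}$$
By Lemma A.1, $r_n$ is overwhelmingly within any prescribed distance of
$$r(a):=\frac{a^2\sigma^2}{1-R^2a^2}$$
when the links are close enough. The function $r$ is increasing.

If instead $\kappa_1>0$ and the treated link is the reference one, the same argument applies to $M^l=\mathbf X_1\beta^l-s\mathbf 1$. Then $\tilde\Gamma_{12}$ is a scalar close to $b^2$.

**The Perturbations.** Take the reference law of $(Z,Y)$ and an independent standard Gaussian $N$. Define
$$\omega=aZ+\sqrt{1-a^2}\,N,\qquad\zeta=\frac{Y-Ra\omega}{\nu},\qquad\omega^\perp=\frac{\omega-RaY}{\nu}.$$
The pairs $(Y,Z^\perp)$, $(Y,\omega^\perp)$ and $(\omega,\zeta)$ are each standard Gaussian, and $\mathrm{Corr}(Z^\perp,\omega^\perp)^2=r(a)$. So the operator $T\psi=\mathbb E[\psi(Z,Y)\mid\omega,Y]$ acts by
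$$T[H_i(Y)H_j(Z^\perp)]=r(a)^{j/2}H_i(Y)H_j(\omega^\perp).$$
Let $\psi_{ij}$ be the coefficients of a centered $\psi$ in the basis on the left. When two copies of $(Y,Z^\perp)$ have cross-covariance $\mathrm{diag}(1,r)$, the two values of $\psi$ have covariance
$$I_\psi(r)=\sum_{i,j}r^j\psi_{ij}^2.\tag{9}$$
This is at most $\|T\psi\|_2^2$ for $|r|\le r(a)$, with equality at $r=r(a)$.

For $k\ge2$, let $\psi_k=T^{-1}[H_k(\omega)\zeta]$. It is a polynomial of pure Hermite degree $k+1$, and $\|\psi_k\|_2\le r(a)^{-(k+1)/2}$. Since $\mathbb E[H_j(\omega)\mid Z,Y]=a^jH_j(Z)$,
$$\mathbb E[\psi_kH_j(Z)]=a^{-j}\mathbb E[H_k(\omega)\zeta H_j(\omega)]=0,$$
$$\mathbb E[Y\psi_kH_j(Z)]=a^{-j}\mathbb E[YH_k(\omega)\zeta H_j(\omega)]=\nu a^{-k}1_{\{j=k\}}.$$
The first identity says that $\mathbb E[\psi_k\mid Z]=0$.

Suppose $\mathbb E[\psi\mid Z]=0$. Multiplying the control law by $1+x\psi\ge0$ then preserves the model and adds $x\dot\theta(\psi)$ to $\theta$, where
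$$\dot\theta(\psi)=\mathbb E\Big[Y\psi\sum_jh_j\rho^jH_j(Z)\Big],\qquad\dot\theta(\psi_k)=\nu h_k(\rho/a)^k.\tag{10}$$
We have $|\dot\theta(\psi)|\le\|Y\|_4\|h\|_4\|\psi\|_2$. This construction works with any number in $(0,1)$ in place of $a$.

### A.5 Proof of Theorem 4.1, Item 2

**Sketch.** We hide a perturbation of degree $k\asymp\log n$ in one link and put a matching oscillation in the other. The information about the perturbation decays like $\min(a,b)^{2k}$, while its squared effect on $\theta$ decays only like $\rho^{2k}$.

The hypothesis forces $\kappa_1>0$, since $\kappa_1=0$ gives $b=1$ and $a>\rho$. For every real $x$, the Hermite generating function and Stirling's bound give
$$\big|\mathbb E[H_k(N+x)e^{i\sqrt kN}]\big|=\frac{(x^2+k)^{k/2}e^{-k/2}}{\sqrt{k!}}\ge\tfrac12k^{-1/4}.\tag{11}$$

**The Case $a<\rho$: Construction.** Fix $a_+\in(a,\rho)$, and construct $T$ and $\psi_k$ with $a_+$ in place of $a$. Choose $\epsilon\in(0,1)$ so small that $|r_n|\le r(a_+)$ overwhelmingly for $\epsilon$-close links.

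Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and zero outside $[-2,2]$. For $D\ge2$, put
$$\psi^\circ=\psi_k\,\phi\Big(\frac{Z}{D\sqrt k}\Big)\phi\Big(\frac{\xi}{D\sqrt k}\Big),\qquad\psi=\psi^\circ-\mathbb E[\psi^\circ\mid Z].$$
We have $|H_j(x)|\le(|x|+\sqrt j)^j/\sqrt{j!}$ and $H_j'=\sqrt jH_{j-1}$. So $\psi$ and its first two derivatives are bounded by $(CD)^k$, with $C$ independent of $D$. Hypercontractivity and the Gaussian tail bound give
$$\|\psi-\psi_k\|_2\le\|\psi_k\|_4\,(4e^{-D^2k/2})^{1/4}\le C^ke^{-D^2k/8}.$$
Take $k=\lfloor\log n/(100\log(CD))\rfloor$, with $D$ a large constant. For large $n$, these two bounds are at most $n^{0.01}$ and $1/n$. Thus $\psi$ satisfies the hypotheses of Lemma A.2(1).

The null hypothesis has the reference outcome link and
$$h(z)=e^{sz-s^2/2}\Big\{1+\frac\epsilon2\big(\cos(\sqrt kz+\vartheta)-\bar c\big)\Big\},$$
where $\bar c$ is the mean of the cosine under $\mathcal N(s,1)$. The reference link has nonnegative coefficient $s^k/\sqrt{k!}$. By (11), some phase $\vartheta$ therefore gives $h_k\ge\epsilon k^{-1/4}/4$.

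The alternative additionally multiplies the control law by $1+\psi/(2\sqrt n)$. Both sequences satisfy Assumption 2.1. Indeed, their densities relative to the reference are bounded, the cosine tends weakly to zero, and $\|\psi\|_\infty/\sqrt n\to0$. By (10), their targets differ by at least
$$n^{-1/2}\big\{ck^{-1/4}(\rho/a_+)^k-C/n\big\}\ge2n^{-1/2+\delta}\tag{12}$$
for some $\delta>0$ and all large $n$.

**The Case $a<\rho$: Indistinguishability.** Draw the directions from $\pi$ under both hypotheses. Let $L_l=\prod_i\{1+\psi(M_i^l)/(2\sqrt n)\}$, and define $\tilde L_l$ from $\tilde M^l$ in the same way. The likelihood ratio of the data is the posterior mean of $L_1$ under the null. Therefore
$$1+\chi^2=\mathbb E[L_1L_2].$$

The function $\log(1+\psi/(2\sqrt n))-\psi/(2\sqrt n)$ is $Cn^{-0.98}$-Lipschitz. Lemma A.2(1) thus gives $|\log L_l-\log\tilde L_l|\le Cn^{-0.39}$ overwhelmingly. Since $\mathbb E\psi=0$,
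$$\mathbb E[\tilde L_1\tilde L_2\mid\mathcal F]=\Big(1+\frac1{4n}\mathbb E[\psi(\tilde M^1_1)\psi(\tilde M^2_1)\mid\mathcal F]\Big)^n.$$
By Gaussian interpolation, the inner expectation is $Cn^{0.02}$-Lipschitz in $\tilde\Gamma_{12}$. By (8) and (9), it is at most $\|T\psi\|_2^2+o(1)=1+o(1)$ on an overwhelming $\mathcal F$-measurable event.

Also, $\mathbb E[L_1^4]\le\exp(Cn^{0.02})$. By Hölder's inequality, the exceptional events contribute $o(1)$ to $\mathbb E[L_1L_2]$. Hence $\chi^2\le e^{1/4}-1+o(1)$, and the total variation distance is at most $0.27$ for large $n$.

By (12) and Le Cam's two-point argument, any estimator errs by at least $n^{-1/2+\delta}$ with probability above $1/3$ under one of the two mixtures. It then does so for some fixed directions.

**The Case $b<\rho$.** Fix $b_+\in(b,\rho)$, use $n_1$ in place of $n$, and choose $\epsilon$ so that $|\tilde\Gamma_{12}|\le b_+^2$ overwhelmingly. The null hypothesis has the reference treated link. Its control law is the reference law multiplied by $1+\epsilon\cos(\sqrt kZ+\vartheta)\,\mathrm{sign}(\xi)$, so
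$$m(z)=Rz+\epsilon\sigma\sqrt{2/\pi}\,\cos(\sqrt kz+\vartheta).$$

Put $W=\beta'X-s$. Let $\psi(W)$ be $b_+^{-k}H_k(W)$, cut off as above and centered. The alternative multiplies the treated law by $1+\psi/(2\sqrt{n_1})$.

Under the null treated law, $\alpha'X=\rho s+N$, where $N$ and $W$ are standard Gaussian with correlation $\rho$. The targets therefore differ by
$$\frac1{2\sqrt{n_1}}\Big\{(\rho/b_+)^k\,\mathbb E[H_k(N)m(\rho s+N)]+O(1/n)\Big\}.$$
By (11), a suitable phase gives (12) with $b_+$ in place of $a_+$. At any correlation $|r|\le b_+^2$, two copies of $\psi$ have covariance $(r/b_+^2)^k+o(1)\le1+o(1)$. The indistinguishability argument then applies unchanged to the treated sample. ∎

### A.6 Proof of Theorem 4.2

We have $\beta'\gamma_*=\rho/a$ and $\mathrm{Var}_{P^0}(Y\mid\gamma_*'X)=\nu^2$. By (1),
$$V=\nu^2\sum_{k\ge2}h_k^2(\rho/a)^{2k}.$$

**Lower Bound.** Let $\mathcal T$ be the space of $\psi\in L^2$ with $\mathbb E[\psi\mid Z]=0$ and $\psi_{\le2}=0$. Bounded functions are dense in $\mathcal T$, by the finite-codimension fact used in Lemma A.2. Fix a bounded nonzero $\psi\in\mathcal T$, put $I=\|T\psi\|_2^2$, and draw the directions from $\pi$. For $x\in\mathbb R$, let
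$$L_l(x)=\prod_i\Big(1+\frac{x\psi(M_i^l)}{\sqrt n}\Big)=\exp\Big(xS_l-\frac{x^2}{2}\|\psi\|_2^2+o_P(1)\Big),\qquad S_l=\frac1{\sqrt n}\sum_i\psi(M_i^l).$$
The likelihood ratio $\bar L(x)$ of the data is the posterior mean of $L_1(x)$.

By (8) and Lemma A.1, $\tilde\Gamma_{ll'}\to\mathrm{diag}(1,r(a))$ for $l\ne l'$. The covariance of two copies of $\psi$ is continuous in this matrix, by $L^2$ approximation. Lemma A.2(2), the conditional central limit theorem and (9) therefore give
$$(S_l)_{l\le p}\Rightarrow(\Delta+\Delta_l)_{l\le p},$$
where $\Delta\sim\mathcal N(0,I)$ and the $\Delta_l\sim\mathcal N(0,\|\psi\|_2^2-I)$ are independent.

The draws are conditionally independent, so
$$\mathbb E\Big[\Big(\bar L(x)-\frac1p\sum_{l\le p}L_l(x)\Big)^2\Big]\le\frac{e^{x^2\|\psi\|_2^2}}{p}.$$
Let $n\to\infty$ and then $p\to\infty$. The finite-dimensional laws of $\bar L(x)$ converge to those of $\exp(x\Delta-x^2I/2)$. The mixture experiment is thus locally asymptotically normal with information $I$, and its target is $\theta+x\dot\theta(\psi)/\sqrt n$.

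We now use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). In such an experiment, it bounds the worst asymptotic risk over $x$, for any subconvex loss, below by the expected loss of $\mathcal N(0,\dot\theta(\psi)^2/I)$. A supremum over directions dominates the average under $\pi$. Hence
$$V_{\mathrm{eff}}\ge\dot\theta(\psi)^2/\|T\psi\|_2^2.$$
By density, this holds for every nonzero $\psi\in\mathcal T$. Take $\psi=\sum_{k=2}^{k_0}h_k(\rho/a)^k\psi_k$. By (10), the ratio equals $\nu^2\sum_{k=2}^{k_0}h_k^2(\rho/a)^{2k}$, which tends to $V$ as $k_0\to\infty$.

**Upper Bound: The Linear Term.** Fix a local alternative. The four terms in (6) are uncorrelated, and the last three are centered. The first estimates the terms $k=0,1$ of (1). Multiplied by $n$, their mean squared errors tend respectively to
$$1+\rho^2s^2(1+R^2)+\rho^2R^2\frac{\kappa_1}{\kappa_0},\qquad R^2(1-\rho^2)\frac{\kappa_1}{\kappa_0},\qquad s^2(1-\rho^2),\qquad\kappa_1.$$
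These limits sum to $V_{\mathrm{lin}}$.

**Upper Bound: The Nonlinear Term.** Take $J$ with $\rho<c_J$, and work first under Assumption 2.2. Put
$$\nu_J^2=1-R^2a_J^2,\qquad f_J=\sum_{k\ge2}h_k(\rho/a_J)^kH_k.$$
Within each fold, put $\zeta_i=(Y_i-RA\omega_i)/\sqrt{1-R^2A^2}$. Let $N_n$ be $\sqrt n$ times the last term of $\hat\theta^{(J)}$ in (4).

For fixed $k\ge2$, we have $\hat\eta_k\hat t^k\to h_k(\rho/a_J)^k$ in probability, and
$$\hat\mu_k=\hat{\mathbb E}_0[H_k(\omega)(Y-RA\omega)]+O_P(1/n).$$
The bound (7) controls the large values of $k$. Therefore
$$N_n=\frac{\nu_J}{\sqrt n}\sum_{i=1}^nf_J(\omega_i)\zeta_i+o_P(1).$$

Let $\mathcal F$ be generated by the treated sample and by the sample mean and covariance of $(X,Y)$ in each control fold. The learned directions and the linear term are $\mathcal F$-measurable. Given $\mathcal F$, the folds are independent, and each is invariant under rotations fixing $\mathbf 1$.

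Apply Lemma A.2(2) in each fold to the blocks $(\omega,\zeta)$ and $(Y,Z^\perp)$, with independent couplings across folds. Let $S_n=n^{-1/2}\sum_i(\psi-\psi_{\le2})(Z_i,Y_i)$. Then $(N_n,S_n)$ has a centered Gaussian limit and is asymptotically independent of every tight $\mathcal F$-measurable sequence. The limiting variance of $N_n$ is $V_J=\nu_J^2\|f_J\|_2^2$. Since $\mathbb E[\psi\mid Z]=0$, the limiting covariance is
$$\mathbb E[f_J(\omega)(Y-Ra_J\omega)\psi]=\sum_{k\ge2}h_k\rho^k\,\mathbb E[H_k(Z)Y\psi],\tag{13}$$
where $\omega$ is as in A.4 with $a_J$ in place of $a$. Under the local alternative, (13) is exactly the limit of $\sqrt n\sum_{k\ge2}m_kh_k\rho^k$.

The log-likelihood ratio of the alternative is $S_n$, plus a tight $\mathcal F$-measurable term, plus $o_P(1)$. Apply Le Cam's third lemma along subsequences. The limiting likelihood ratio factors across the two independent components, so their independence is preserved, and the mean of $N_n$ is shifted by (13).

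Under the alternative, the scaled error of the nonlinear term therefore converges to $\mathcal N(0,V_J)$, independently of the error of the linear term. The risk does not depend on the directions, by rotational symmetry. Hence $\mathcal R(\hat\theta^{(J)})\le V_J+V_{\mathrm{lin}}$. Finally, $V_J\to V$ as $J\to\infty$, because $a_J\to a>\rho$. ∎
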